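# Eliminate then Decide: The Cost of Two Prices in Data Marketplaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who learns demand from an auction can keep bidding truthful, and quote only two prices, by splitting the bidders into two groups. The Maximum Auction-to-Posted Price (MAPP) mechanism of Gao et al. (2025) takes this route, so each of its prices ignores half of the bids. We determine how much of this loss is necessary. Measuring every quoted price against the best price for all $n$ bids, we show that splitting has worst-case regret $\Omega(n^{-1/2})$, whereas the optimal regret of anonymous mechanisms with two price levels is $\Theta(n^{-1}\log n)$. The logarithm cannot be removed with two levels, and it disappears with three. The upper bound comes from a deterministic rule that eliminates bids until one survives. The lower bound shows that any accurate two-level rule conceals an evenly distributed point set, to which Schmidt's discrepancy theorem applies. We also find, within one count, the optimal error of histogram rounding with two leave-one-out outputs. For independent bids and a nondegenerate optimal price, our mechanisms recover the full-sample limiting regret. They improve on empirical and parametric MAPP by factors of $2^{2/3}$ and $2$.

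## 1 Introduction

A dataset can be sold to any number of buyers, but its seller rarely knows what they will pay. Gao et al. (2025) propose to find out through an auction and then to post the largest auction price to all later buyers. Their MAPP mechanism meets two requirements. No bidder's price depends on her own bid, which makes the mechanism truthful. At most two prices are quoted, which limits price discrimination.

MAPP meets both by pricing each of two groups from the bids of the other. Half of the sample is therefore missing from each price. Pricing every bidder from all the other bids, as in Segal (2003), avoids this loss but no longer keeps to two prices. Rounding those prices to a grid does not solve the problem, since a single bid can move the optimum between distant revenue peaks. How accurate can a truthful mechanism be if it may never quote a third price?

This paper answers the question for anonymous mechanisms. We score each quoted price by its *hindsight regret*, the revenue lost per buyer when demand is the empirical distribution of all $n$ bids. For a fixed range of valuations, the worst-case rates are as follows.

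| Mechanism | Hindsight regret |
|---|---|
| One price level | $\Theta(1)$ |
| Two levels obtained by splitting | $\Omega(n^{-1/2})$ |
| **Best anonymous rule with two levels** | $\Theta(n^{-1}\log n)$ |
| Best rule with three or more levels | $\Theta(n^{-1})$ |

The two-level rate is attained by the *last-survivor mechanism*. It deletes bids according to a fixed schedule and quotes each bidder the last surviving bid among her rivals.

The main result is the matching lower bound, which assumes no monotonicity or continuity of the pricing rule. We show that an accurate two-level rule must have a market in which one bid can steer a rival's price to any point of a fine grid. This property persists as other bids are replaced one at a time. Accuracy then forces the replacements to be evenly spread at every stage, and a theorem of Schmidt (1972) limits how even they can be.

The same argument applies to mechanisms that first estimate demand and then price from the estimate. If only two leave-one-out histograms with $m$ bins may be formed, the optimal error per bin lies between $m/2-1$ and $m/2$ counts. This is small enough to remove the splitting loss from the parametric step of repeated density estimation (RDE; Qiu et al., 2022), which MAPP uses when past auctions are available.

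Section 2 sets up the model, Section 3 gives the mechanisms, and Section 4 states the regret bounds. Section 5 discusses earlier work and Section 6 concludes. All proofs are in the Appendix.

## 2 Background

### 2.1 Model Setup

We study one round of the marketplace of Gao et al. (2025). There are $n\ge2$ bidders, with valuations $v_i$ and bids $b_i$ in $[1,H]$, where $H\ge2$. A *mechanism* $h$ quotes bidder $i$ a price $p_i=h_i(\mathbf b_{-i})\in[1,H]$, and she buys if $b_i\ge p_i$. Later buyers face the posted price $p=\max_i p_i$.

A mechanism has *$L$ levels* if $|\{p_1,\dots,p_n\}|\le L$ for every bid profile. It is *anonymous* if $p_i=g(\mathbf b_{-i})$ for a single function $g$ of the multiset of rival bids. It is *symmetric on a set $S$* of bidders if its restriction to $S$ is anonymous whenever the other bids are fixed. For example, MAPP is symmetric on each of its groups.

### 2.2 Incentive Measures

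A bidder who loses in the auction may still buy at the posted price. The incentive requirements take this option into account.

**Individual rationality (IR).** A truthful bidder has nonnegative utility and does at least as well as she would at the posted price.

**Incentive compatibility (IC).** For all rival bids, no combination of a false bid and a later purchase gives more utility than truthful bidding.

### 2.3 Regret Measure

**Instantaneous regret.** If valuations have distribution $F$, a price $q$ earns $REV(q)=q\Pr(v\ge q)$ per buyer. Its regret is $r(q)=\max REV-REV(q)$.

**Hindsight regret.** Let $N_B(q)$ be the number of bids in a multiset $B$ that are at least $q$. Taking $F$ to be the empirical distribution of $\mathbf b$ gives

$$
\hat r(q;\mathbf b)=\frac1n\Big\{\max_{y\in[1,H]}yN_{\mathbf b}(y)-qN_{\mathbf b}(q)\Big\}.
$$

This measures the quality of a price for the whole market, as opposed to the payments collected in the auction. It vanishes at the empirical optimal price, so it isolates the cost of the two requirements from sampling error. Define

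$$
\mathcal E(h)=\sup_{\mathbf b}\max_i\hat r(p_i;\mathbf b),
$$

which covers the posted price as well. Let $\mathcal E_L(n)$ be the infimum of $\mathcal E(h)$ over anonymous mechanisms with $L$ levels.

## 3 Mechanism Designs with Two Price Levels

### 3.1 Last-Survivor Mechanism

Let $u_t$ be obtained by reflecting the binary digits of $t-1$ about the binary point. This is the van der Corput (1935) sequence $0,\frac12,\frac14,\frac34,\frac18,\dots$. Call a bid $x$ *eligible* at step $t$ if $xu_t\le1$.

**Algorithm 1 (Last survivor).** The input is a nonempty multiset $B$ of bids.

1. At step $t=1,2,\dots$, delete one copy of the highest remaining eligible bid, if there is one.
2. When no bids remain, return the bid $g(B)$ that was deleted last.

The mechanism quotes $p_i=g(\mathbf b_{-i})$ and posts $\max_i p_i$. A bid of at least $q$ can be deleted in only about a fraction $1/q$ of the steps. Clearing all such bids therefore takes roughly $qN_B(q)$ steps or more, which ties survival time to revenue.

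For example, take the bids $3,4,7,10$. The leave-one-out empirical optimal prices are $7,7,10,3$, which use three levels. The last-survivor prices are $7,7,3,3$.

### 3.2 Incentive Guarantees

The first proposition is the incentive argument of Gao et al. (2025), which does not use the group structure.

**Proposition 1.** *Every mechanism of the form in Section 2.1 is IR and IC.*

The second replaces sample splitting.

**Proposition 2.** *Every last-survivor price is one of the last two bids deleted when Algorithm 1 is run on the full profile. In particular, the mechanism has two levels.*

### 3.3 Plug-in Mechanisms

A seller may prefer to price from a demand estimate of her own. Sort the bids into $m$ types, such as histogram bins, and represent a multiset by its count vector. Write $e_x$ for one bid of type $x$, and call the sum of the counts the *size*.

A map $G$ on count vectors of size $n-1$ is *two-valued* if

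$$
\big|\{G(c-e_x):c_x\ge1\}\big|\le2\quad\text{for every count vector $c$ of size $n$.}
$$

Any pricing rule applied to the output of a two-valued map has two levels.

For $z\in\mathbb Z_{\ge0}^m$, let $S_z(t)=\sum_x\lfloor(z_x+t)/(m+1)\rfloor$, and let $t(z)$ be the least integer $t\ge0$ with $S_z(t)\le t$. Define

$$
\Psi_x(z)=(m+1)\Big\lfloor\frac{z_x+t(z)}{m+1}\Big\rfloor-t(z)+\frac m2,
\qquad
\Phi(c)=n\mathbf 1-\Psi(n\mathbf 1-c). \tag{1}
$$

A *plug-in mechanism* prices each bidder from the rounded histogram $\Phi$ of her rivals.

## 4 Regret Analysis

We begin with guarantees that hold for every bid profile and then turn to independent bids. We write $[M]=\{1,\dots,M\}$ and use $\Rightarrow$ for convergence in distribution.

### 4.1 Hindsight Regret

**Theorem 1 (Two-level upper bound).** *The last-survivor mechanism satisfies*

$$
\mathcal E(h)\le \frac{H\{1+2\log_2(2Hn)\}}{n}.
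$$

The logarithm comes from the discrepancy of the van der Corput sequence. To show that no other design avoids it, we use the following structural result.

**Proposition 3 (Rigidity of two-valued maps).** *Let $1\le T<M$ and $n\ge T+3$, and let $G$ be two-valued on the types $\{0,1,\dots,M\}$. Suppose there is a function $\lambda$ such that $\lambda(G(c))$ is a type in $[M]$ occurring in $c$ whenever $c_0=T$. Then there are a count vector $J^0$ of size $n-2$, with $T$ bids of type $0$, and distinct types $a_1,\dots,a_T\in[M]$, such that the vectors $J^t=J^{t-1}-e_0+e_{a_t}$ satisfy:*

*(i) the map $j\mapsto\lambda(G(J^0+e_j))$ is a permutation of $[M]$;*

*(ii) $G(J^t+e_j)=G(J^0+e_j)$ for all $t\le T$ and $j\in[M]\setminus\{a_1,\dots,a_t\}$.*

Part (i) gives a market in which one bid selects among $M$ outcomes. Part (ii) says that each replacement sacrifices at most one of these outcomes. For an accurate pricing rule, all remaining outcomes must stay nearly tied in revenue.

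**Theorem 2 (Two-level lower bound).** *There are absolute constants $c>0$ and $k_0$ such that every two-level mechanism that is symmetric on some set of $k\ge k_0$ bidders satisfies*

$$
\mathcal E(h)\ge \frac{cH\log k}{n}.
$$

*Consequently, $\mathcal E_2(n)\asymp Hn^{-1}\log n$, with absolute constants, for $n\ge\max(H,k_0)$.*

For fixed $\varepsilon>0$, the rate is thus optimal even among mechanisms that divide the bidders into as many as $n^{1-\varepsilon}$ groups and are symmetric on each. If the groups are random, the bound holds for every realization.

**Theorem 3 (Other designs).**

*(i) Every one-level mechanism has $\mathcal E(h)\ge H/2$.*

*(ii) For every $L\ge3$, $H/(2n)\le\mathcal E_L(n)\le2H/n$. The lower bound holds for all mechanisms.*

*(iii) Suppose the bidders are split into two groups independently of their bids, and each group is priced from the bids of the other. For large $n$, some profile has $\mathbb E\max_i\hat r(p_i;\mathbf b)\ge cHn^{-1/2}$. Here $c>0$ is absolute, and the expectation is over the mechanism's randomness.*

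A third price therefore removes the logarithm, and all further prices together improve the guarantee by at most a factor of four.

### 4.2 Instantaneous Regret

Now let the bids be independent draws from $F$. Bidder $i$'s expected payment is $\mathbb E\,REV(p_i)$, so instantaneous regret measures the revenue loss in both phases. For limit laws we use a local curvature condition.

**Assumption 1.** *The distribution $F$ has a continuous positive density $f$ on $[1,H]$. The function $REV$ has a unique maximizer $p_*\in(1,H)$, and $REV''(p_*)=-\kappa<0$.*

Let $\xi$ be the maximizer of $p_*\sqrt{f(p_*)}\,W(t)-\kappa t^2/2$, where $W$ is two-sided standard Brownian motion. By *empirical MAPP* we mean the variant that forms groups by fair coin flips and maximizes the opposite group's empirical revenue.

**Theorem 4 (Full-sample regret).** *For every $F$, the last-survivor mechanism satisfies*

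$$
\mathbb E\max_i r(p_i)\le H\sqrt{2\pi/n}+\mathcal E(h).
$$

*Under Assumption 1, its posted price satisfies $n^{2/3}r(p)\Rightarrow\kappa\xi^2/2$, as does the empirical optimal price computed from all $n$ bids. For empirical MAPP, the limit is $2^{2/3}\kappa\xi^2/2$.*

The gain here is in the constant. Empirical MAPP asymptotically needs twice as many bidders to match the last-survivor mechanism.

### 4.3 Regret of Plug-in Mechanisms

**Theorem 5 (Optimal histogram rounding).** *Let $m\ge3$. The map $\Phi$ in Eq. (1) is two-valued, and $\|\Phi(c)-c\|_\infty\le m/2$ for all $c$. If $n\ge m^2$, every two-valued map $G$ into $\mathbb R^m$ has $\|G(c)-c\|_\infty\ge m/2-1$ for some $c$.*

With $m$ bins of comparable probability, the sampling error of a count has order $\sqrt{n/m}$. The optimal worst-case rounding error is negligible in comparison exactly when $m=o(n^{1/3})$.

This leaves ample room for RDE. Once its exponential family has been learned, its price is a function $\psi$ of the sample mean of a sufficient statistic $\varphi$. The next theorem treats this family as fixed and correctly specified, in order to isolate the effect of splitting.

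**Theorem 6 (Full-sample parametric regret).** *Let Assumption 1 hold, and let $\varphi:[1,H]\to\mathbb R^K$ be bounded. Suppose $\psi:\mathbb R^K\to[1,H]$ is differentiable at $\eta=\mathbb E\varphi(v)$, with $\psi(\eta)=p_*$. Put $V=\operatorname{Var}\{\nabla\psi(\eta)^\top\varphi(v)\}$. There is a randomized plug-in mechanism, with two levels in every realization, whose posted price satisfies*

$$
n\,r(p)\Rightarrow\tfrac12\kappa V\chi_1^2 .
$$

*This is also the limit for $\psi$ applied to the full-sample mean of $\varphi$. For MAPP with the same $\psi$, the limit is $\kappa V\chi_1^2$.*

## 5 Related Work

**Mechanism Design.** Pricing one group from the bids of another is the random sampling method of Goldberg et al. (2006); see also Baliga and Vohra (2003) and Balcan et al. (2008). Gao et al. (2025) add the posted-price phase and single out two price levels as a design goal. Goldberg and Hartline (2003) study single-price auctions that relax truthfulness or envy-freeness with small probability. Our constraints hold on every profile. Jin and Li (2026) quantify the cost of using few prices when distributions are known and inventory is scarce, so their loss does not arise from learning.

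**Learning Prices.** Cube-root asymptotics for empirical pricing are known (Prasad, 2008), and Xie et al. (2022) establish the minimax rate $n^{-2/3}$ under strong concavity. Theorem 4 uses the limit theory of Kim and Pollard (1990). Its contribution is that the full-sample limit is compatible with truthfulness and two prices.

**Colorings and Rounding.** The closest combinatorial work is by Mirzakhani and Vondrák (2015), who construct Sperner labelings with at most four colors on every cell $\{J+e_x\}_x$. Papaz and Jojić (2025) reduce four to two. Our cells $\{c-e_x\}_x$ have the opposite orientation, and our labels must be nearly revenue-optimal. Vander Woude et al. (2022) show that bounded-error rounding in $\mathbb R^d$ must allow $d+1$ outputs on some arbitrarily small ball. Theorem 5 needs only two because it constrains just the leave-one-out samples.

Several ingredients are classical. Algorithm 1 resembles voting by veto (Mueller, 1978), and its one-element invariant is familiar from greedy matching (Karp et al., 1990). Eq. (1) is modeled on the abelian sandpile (Dhar, 1990) on a complete graph. Proposition 3 adapts the parity proof of Sperner's lemma, using an elementary property of colorings without three-colored triangles (Gallai, 1967; Gyárfás and Simonyi, 2004).

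## 6 Conclusion

A truthful seller can keep to two prices without discarding half of the bids. Among anonymous mechanisms, the restriction costs a logarithmic factor in hindsight regret relative to unrestricted truthful pricing. It costs nothing in the limiting regret of the estimators considered here.

Two questions remain open. Theorem 2 does not cover mechanisms that treat every bidder differently. It also concerns guarantees that hold in every realization, so a randomized mechanism might avoid the logarithm in expectation.

## Appendix: Proofs

### A.1 Proofs of Propositions 1 and 2

For Proposition 1, bidder $i$ cannot change $p_i$, and the posted price is at least $p_i$ whatever she bids. Her utility is therefore at most $(v_i-p_i)^+$. Truthful bidding attains this value, which is at least $(v_i-p)^+\ge0$. ∎

For Proposition 2, we first record a property of the sequence. For integers $a,j\ge0$, the terms $u_t$ in the *block* $a2^j<t\le(a+1)2^j$ fall one in each interval $[l2^{-j},(l+1)2^{-j})$, $0\le l<2^j$. With $j=\lceil\log_2H\rceil$, each block contains a step at which all bids are eligible. Hence Algorithm 1 stops in fewer than $2H|B|$ steps.

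Let $P_t$ and $Q_t$ be the multisets remaining after $t$ steps on inputs $\mathbf b$ and $\mathbf b_{-i}$. We claim that $Q_t$ is $P_t$ with at most one element removed. This holds at $t=0$, and equality persists once reached.

Suppose $P_t$ has one extra element. If it has no eligible bid, nothing changes. Otherwise let $x$ be its highest eligible bid. If $Q_t$ contains a copy of $x$, both runs delete $x$. If not, $x$ is the extra element, so $P_{t+1}=Q_t$, while $Q_{t+1}$ is $Q_t$ with at most one element removed. This proves the claim.

Just before the last deletion from $\mathbf b_{-i}$, we have $Q_t=\{p_i\}$. At that time $P_t$ contains $p_i$ and has at most two elements. ∎

### A.2 Proof of Theorem 1

Let $B=\mathbf b_{-i}$, and let $x=g(B)$ be deleted at step $\tau$, so that $\tau+1\le2Hn$. Put $Z(q)=\#\{t\le\tau:u_t\le1/q\}$. The binary expansion of $\tau$ divides $[\tau]$ into at most $D=\log_2(\tau+1)$ blocks. A block of length $2^j$ contributes $2^j/q$ to $Z(q)$, up to an error of at most one. Thus

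$$
|qZ(q)-\tau|\le HD\qquad(1\le q\le H).
$$

Each bid of at least $q$ is deleted at a different step counted by $Z(q)$, so $N_B(q)\le Z(q)$. At each step counted by $Z(x)$, the bid $x$ is present and eligible, so a bid of at least $x$ is deleted. Hence $N_B(x)\ge Z(x)$. Since $N_B\le N_{\mathbf b}\le N_B+1$, every $q$ satisfies

$$
qN_{\mathbf b}(q)-xN_{\mathbf b}(x)\le H+qZ(q)-xZ(x)\le H+2HD. \qquad ∎
$$

### A.3 Proof of Proposition 3

Call a vertex of an edge-colored graph *rainbow* if its edges have distinct colors.

**Lemma 1.** *Let $\chi$ color the edges of a complete graph on at least two vertices so that no triangle has three colors. If $v$ is rainbow, there is exactly one other rainbow vertex $u$, and $\chi(ua)=\chi(va)$ for all $a\ne u,v$. In particular, $u$ and $v$ see the same set of colors.*

*Proof.* For distinct $a,b\ne v$, the color $\chi(ab)$ equals exactly one of $\chi(va)$ and $\chi(vb)$. Write $a\succ b$ in the first case. A directed 3-cycle would be a three-colored triangle, so $\succ$ is a linear order. Let $u$ be its least element. Then $\chi(ua)=\chi(va)$ for every $a\ne u,v$. This makes $u$ rainbow and gives every such $a$ two edges of the same color. ∎

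Let $I$ have size $n-3$, and color the edge between distinct types $a,b$ by $G(I+e_a+e_b)$. No triangle $a,b,d$ has three colors, because its colors are leave-one-out values of $I+e_a+e_b+e_d$. The same is true after applying $\lambda$.

*Step 1: finding $J^0$.* Let $k=n-1-T\ge2$. For $c$ of size $k$ supported on $[M]$, put $\gamma(c)=\lambda(G(c+Te_0))$. This is a type occurring in $c$. For $m\le M$, let $\nu_m$ count the vectors $J$ of size $k-1$, supported on $[m]$, with

$$
\{\gamma(J+e_a):a\in[m]\}=[m].
$$

Clearly $\nu_1=1$. For $m\ge2$, call $(J,v)$ a *door* if $J$ has size $k-1$ and is supported on $[m]$, $v\in[m]$, and

$$
\{\gamma(J+e_a):a\in[m]\setminus\{v\}\}=[m-1].
$$

A given $J$ belongs to one door if its $m$ labels form the set $[m]$, to two if they form the set $[m-1]$, and to none otherwise. The number of doors thus has the parity of $\nu_m$.

We now count the doors in a second way.

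- If $J_v\ge1$, write $J=I+e_v$. For fixed $I$, color the edge $ab$ of the complete graph on $[m]$ by $\gamma(I+e_a+e_b)$. Then $(I+e_v,v)$ is a door exactly when $v$ is rainbow with color set $[m-1]$. By Lemma 1, there are zero or two such $v$.
- If $J_v=0$, none of the labels $\gamma(J+e_a)$ with $a\ne v$ equals $v$. A door must then have $v=m$ and $J$ supported on $[m-1]$. There are exactly $\nu_{m-1}$ such doors.

Hence $\nu_m\equiv\nu_{m-1}\pmod 2$, and $\nu_M$ is odd. Take a vector $J$ counted by $\nu_M$ and set $J^0=J+Te_0$. This proves (i).

*Step 2: the replacements.* Let $1\le t\le T$, and suppose (ii) holds at time $t-1$. Put $X=[M]\setminus\{a_1,\dots,a_{t-1}\}$ and $I=J^{t-1}-e_0$, which is a nonnegative vector. Color the complete graph on $X\cup\{0\}$ by $G(I+e_a+e_b)$.

The edges at $0$ have colors $G(J^{t-1}+e_j)=G(J^0+e_j)$, $j\in X$, which are distinct by (i). Let $a_t\in X$ be the other rainbow vertex given by Lemma 1. For $j\in X\setminus\{a_t\}$,

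$$
G(J^t+e_j)=G(I+e_{a_t}+e_j)=G(I+e_0+e_j)=G(J^0+e_j). \qquad ∎
$$

### A.4 Proof of Theorem 2

We use the following result.

**Schmidt's theorem (1972).** *There is an absolute constant $c_S>0$ such that every nonempty finite set $P\subset[0,1]^2$ satisfies*

$$
\sup_{\alpha,\beta\in[0,1]}\Big|\,\big|P\cap([0,\alpha]\times[0,\beta])\big|-\alpha\beta|P|\,\Big|\ge c_S\log|P|.
$$

*Step 1: reduction to anonymous rules.* Fix the $d=n-k$ bids outside the symmetric set at $\min(H,d/j)$, $j\in[d]$. At any price $q\in[1,H]$ they contribute revenue $q\lfloor d/q\rfloor\in(d-H,d]$. The restriction is therefore an anonymous two-level mechanism for $k$ bidders, each of whose prices is within $n\mathcal E(h)+H$ of the best total revenue from those bidders.

It thus suffices to treat anonymous rules, and we again write $n$ for the number of bidders. Divide all bids and prices by $H$, so that all bids in $[1/2,1]$ are available. Suppose every price quoted by $g$ is within $w$ of the best total revenue. We show that $w\ge c\log n$ for large $n$, and may assume $w\le\log n$.

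*Step 2: a price grid.* Put $T=\lfloor n^{1/4}\rfloor$ and $M=T^2$. Give type $0$ the bid $1/2$, and give type $l\in[M]$ the bid

$$
x_l=\Big(1+\frac{l}{2M}\Big)^{-1},\qquad 1>x_1>\dots>x_M=\frac23 .
$$

For a count vector $c$, let $R_l(c)=x_l\sum_{j=1}^lc_j$ and $R(c)=\max_{l\in[M]}R_l(c)$. Let $G(c)$ be $g(c)$ rounded up to the set $\{1/2,x_M,\dots,x_1,1\}$. Rounding loses no sales, and $G$ is two-valued.

Let $c$ have size $n-1$ with $c_0\le T$. The price $g(c)$ is quoted in the profile $c+e_0$. On that profile, $G(c)$ therefore earns at least

$$
R(c)-w\ge\tfrac23(n-1-T)-w>n/2 .
$$

The prices $1/2$ and $1$ earn $n/2$ and $0$. Hence $G(c)=x_l$ for some $l\in[M]$, and

$$
R_l(c)\ge R(c)-w>n/2. \tag{2}
$$

If $c_l=0$, then $l\ge2$. Since $x_{l-1}-x_l=x_{l-1}x_l/(2M)\ge2/(9M)$, we would get $R_{l-1}(c)-R_l(c)\ge n/(9M)>w$, contrary to Eq. (2). So type $l$ occurs in $c$, and Proposition 3 applies with $\lambda(x_l)=l$.

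*Step 3: the replacements are evenly spread.* Take $J^t$ and $a_t$ from Proposition 3, and put

$$
A=\big\{\lambda(G(J^0+e_j)):j\in[M]\setminus\{a_1,\dots,a_T\}\big\}.
$$

This set omits exactly $T$ elements of $[M]$. Adding a bid raises each $R_l$ by an amount in $[0,1]$. Applying Eq. (2) to the vectors $J^t+e_j$ therefore gives

$$
0\le R(J^t)-R_l(J^t)\le w+1 \tag{3}
$$

for all $l\in A$ and $t\le T$, and also for all $l\in[M]$ when $t=0$.

Let $C_t(y)=\#\{s\le t:a_s\le y\}$ and $\rho_t=R(J^t)-R(J^0)$. Since $R_l(J^t)=R_l(J^0)+x_lC_t(l)$, Eq. (3) yields

$$
|x_lC_t(l)-\rho_t|\le w+1\qquad(l\in A). \tag{4}
$$

We next locate $\rho_t$. Using $C_t(M)=t$ and Eq. (3) at time $0$,

$$
\rho_t\ge R_M(J^t)-R(J^0)\ge 2t/3-w-1 .
$$

Some $l\in A$ has $l\ge M-T$, and for it $x_l\le2/3+T/(2M)$. As $tT\le M$, Eq. (4) gives $\rho_t\le2t/3+w+3/2$. Substituting both bounds into Eq. (4) and dividing by $x_l\ge2/3$, we obtain

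$$
\Big|C_t(l)-t\Big(\frac23+\frac l{3M}\Big)\Big|\le3w+4\qquad(l\in A).
$$

Every real $y\in[M/4,3M/4]$ has an element of $A$ within distance $T+1$ on each side. Since $C_t$ is nondecreasing and $t(T+1)/(3M)\le1$,

$$
\Big|C_t(y)-t\Big(\frac23+\frac y{3M}\Big)\Big|\le3w+5
\qquad\Big(\frac M4\le y\le\frac{3M}4,\ 0\le t\le T\Big). \tag{5}
$$

*Step 4: discrepancy.* Consider the point set

$$
P=\Big\{\Big(\frac{2a_s}M-\frac12,\ \frac sT\Big):s\in[T],\ \frac M4<a_s\le\frac{3M}4\Big\}.
$$

The rectangle $[0,\alpha]\times[0,\beta]$ contains $C_t(M/4+\alpha M/2)-C_t(M/4)$ of its points, where $t=\lfloor\beta T\rfloor$. By Eq. (5), this number is within $\Delta=6w+11$ of $\alpha\beta T/6$.

In particular, $|P|$ is within $\Delta$ of $T/6$, so $|P|\ge T/7$ for large $n$. The supremum in Schmidt's theorem is thus at most $2\Delta$, and

$$
12w+22\ge c_S\log(T/7).
$$

Since $T=\lfloor n^{1/4}\rfloor$, the lower bound follows. Theorem 1 supplies the matching upper bound when $n\ge H$. ∎

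### A.5 Proof of Theorem 3

(i) A common price is independent of every bid, so it is constant. If it is at most $H/2$, let all bids equal $H$. Otherwise let all bids equal $H/2$. In both cases the regret is at least $H/2$.

(ii) Let $g(B)$ be the largest maximizer of $\lfloor qN_B(q)/H\rfloor$ over $q\in[1,H]$, which exists by upper semicontinuity. For a fixed profile, put

$$
\sigma(q)=\lfloor qN_{\mathbf b}(q)/H\rfloor,\qquad
\sigma^-(q)=\lfloor q(N_{\mathbf b}(q)-1)/H\rfloor,\qquad \mu=\max\sigma .
$$

Bidder $i$'s score equals $\sigma^-$ on $[1,b_i]$ and $\sigma$ on $(b_i,H]$. Since $\sigma-1\le\sigma^-\le\sigma$, its maximum $\ell$ is $\mu$ or $\mu-1$.

Let $y_\ell$ be the largest $q$ with $\sigma(q)\ge\ell$, so that $p_i\le y_\ell$. If $b_i<y_\ell$, then $p_i=y_\ell$. Otherwise $p_i\le b_i$ and $\sigma^-(p_i)=\ell$. Her score dominates $\sigma^-$ everywhere, so in this case $p_i$ is the largest maximizer of $\sigma^-$. There are thus at most three prices. Each earns at least $H(\mu-1)$, and the best price earns less than $H(\mu+1)$.

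For the lower bound, put $k=\lfloor n/2\rfloor$ and $a=H(k+1/2)/n\in[H/2,H)$. Let $k$ rivals of bidder $1$ bid $H$ and the rest bid $a$. If $p_1\le a$, let her bid $H$. Then $p_1$ earns at most $H(k+1/2)$, while $H$ earns $H(k+1)$. If $p_1>a$, let her bid $a$. Then $p_1$ earns at most $Hk$, while $a$ earns $H(k+1/2)$.

(iii) Condition on the mechanism's randomness, and draw the bids independently and uniformly from $\{H/2,H\}$. Let $D$ be the number of high bids minus $n/2$. A price of at most $H/2$ has hindsight regret at least $HD/n$. Any other price has hindsight regret at least $-HD/n$.

Write $D=D_0+D_1$, where $D_1$ is the centered count in a group of size at least $n/2$. This group's prices and $D_0$ are jointly independent of $D_1$. By Chebyshev's inequality, $|D_0|\le\sqrt n$ with probability at least $3/4$. By the central limit theorem, each of the events $D_1\ge2\sqrt n$ and $D_1\le-2\sqrt n$ has probability bounded below for large $n$.

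The regret is therefore at least $H/\sqrt n$ with probability bounded below. Averaging over the mechanism's randomness and choosing the worst profile completes the proof. ∎

### A.6 Proof of Theorem 4

With $\hat F$ the empirical distribution function,

$$
r(q)\le\hat r(q;\mathbf b)+2H\|\hat F-F\|_\infty .
$$

Massart (1990) gives $\Pr(\|\hat F-F\|_\infty>t)\le2e^{-2nt^2}$. Integration proves the first claim. Under Assumption 1 it also follows that $p\to p_*$ in probability.

We use the following special case of Theorem 1.1 of Kim and Pollard (1990). Let $\{m_q\}$ be a uniformly bounded VC-subgraph class with $m_{p_*}=0$. Suppose $\mathbb Em_q$ has its unique maximum at the interior point $p_*$, with second derivative $-\kappa<0$. Suppose also that

$$
\mathbb E\sup_{|q-p_*|\le\delta}m_q^2=O(\delta),\qquad
\mathbb E|m_q-m_{q'}|=O(|q-q'|),
$$

and that $\delta^{-1}\mathbb E[m_{p_*+\delta s}m_{p_*+\delta t}]\to\omega^2\,\mathbb E[W(s)W(t)]$ as $\delta\downarrow0$, with $\omega>0$. If $\hat q$ is consistent and maximizes the sample mean of $m_q$ up to $o_p(n^{-2/3})$, then

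$$
n^{1/3}(\hat q-p_*)\Rightarrow\arg\max_t\{\omega W(t)-\kappa t^2/2\}.
$$

Take $m_q(v)=q\mathbf 1\{v\ge q\}-p_*\mathbf 1\{v\ge p_*\}$, a bounded VC-subgraph class. Up to a term bounded by $|q-p_*|$, this is $\pm p_*$ times the indicator of the interval between $q$ and $p_*$. Continuity of $f$ gives the conditions with $\omega^2=p_*^2f(p_*)$.

Theorem 1 bounds the optimization error by $O(n^{-1}\log n)$. Hence $n^{1/3}(p-p_*)\Rightarrow\xi$, and the same holds for the exact empirical maximizer. The expansion $r(q)=(\kappa/2+o(1))(q-p_*)^2$ gives the regret limit.

For empirical MAPP, condition on the groups, whose sizes are $n/2+o_p(n)$. Then $n^{1/3}(p-p_*)\Rightarrow2^{1/3}\max(\xi_1,\xi_2)$ for independent copies $\xi_1,\xi_2$ of $\xi$. Since $\xi$ is symmetric, for $z\ge0$ and $\theta=\Pr(\xi\le z)$ we have

$$
\Pr\{|\max(\xi_1,\xi_2)|\le z\}=\theta^2-(1-\theta)^2=\Pr(|\xi|\le z). \tag{6}
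$$

This gives the factor $2^{2/3}$. ∎

### A.7 Proof of Theorem 5

*Upper bound.* The function $S_z$ is nonnegative and nondecreasing, with $S_z(t+m+1)=S_z(t)+m$. Hence $t(z)$ exists, and minimality gives $S_z(t(z))=t(z)$. The difference $z_x-\Psi_x(z)$ is a remainder modulo $m+1$ minus $m/2$, which proves the error bound.

Fix $z$ and write $t=t(z)$. Call $x$ *critical* if $m+1$ divides $z_x+t+1$. For every $s$,

$$
S_{z+e_x}(s)=S_z(s)+\mathbf 1\{m+1\text{ divides }z_x+s+1\}.
$$

If $x$ is not critical, then $t(z+e_x)=t$ and $\Psi(z+e_x)=\Psi(z)$.

If $x$ is critical, the indicator equals one exactly when $s\equiv t\pmod{m+1}$. Thus $t'=t(z+e_x)$ is the same for all critical $x$. Moreover $t<t'\le t+m$, because $S_{z+e_x}\ge S_z$,

$$
S_{z+e_x}(t)=t+1,\qquad\text{and}\qquad S_{z+e_x}(t+m)\le S_z(t+m+1)=t+m .
$$

At offset $t'$ the added unit therefore changes none of the floors, so $\Psi(z+e_x)$ is the same for all critical $x$. Taking $z=n\mathbf 1-c$, for $c$ of size $n$, shows that $\Phi$ is two-valued.

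*Lower bound.* Suppose $G$ has error less than $m/2-1$ everywhere. Number the types $0,\dots,M$, where $M=m-1$, and put $T=m-2$. Let $\lambda$ select the index of a largest coordinate among those in $[M]$.

If $c_0=T$, the types in $[M]$ hold $n-m+1>m(m-1)$ bids, so one of their counts exceeds $m$. Its estimate exceeds $m/2$, whereas every absent type has an estimate below $m/2$. Proposition 3 therefore applies.

For the remaining type $j\in[M]\setminus\{a_1,\dots,a_T\}$, we get $G(J^0+e_j)=G(J^T+e_j)$. The two inputs differ by $m-2$ in coordinate $0$, a contradiction. ∎

### A.8 Proof of Theorem 6

Put $Q=\lceil\log n\rceil$. Using independent seeds drawn before bidding, round each coordinate of $\varphi(b_j)$ without bias to an adjacent multiple of $1/Q$. Take the rounded vector as bidder $j$'s type. There are $m=O(Q^K)$ types, all of bounded norm.

Let $c_{-i}$ be the count vector of bidder $i$'s rivals. Quote her the price $\psi(\hat\eta_i)$, where

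$$
\hat\eta_i=\frac1{n-1}\sum_x x\,\Phi_x(c_{-i}).
$$

By Theorem 5, this is a two-level mechanism for every realization of the seeds. With $\bar\varphi$ the full-sample mean,

$$
\max_i\|\hat\eta_i-\bar\varphi\|=O_p(Q^{-1}n^{-1/2})+O(m^2/n)=o_p(n^{-1/2}).
$$

The central limit theorem and differentiability of $\psi$ give $\sqrt n(p-p_*)\Rightarrow N(0,V)$, and the same limit holds for $\psi(\bar\varphi)$.

For MAPP, the limit is the maximum of two independent $N(0,2V)$ variables. By the calculation in Eq. (6), its square has the law of $2V\chi_1^2$. The quadratic expansion of $r$ completes the proof. ∎
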